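\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\title{A short proof of asymptotic normality for competing risks current status data with discrete or grouped observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For competing risks current status data with discrete observation times, Maathuis and Hudgens showed that the nonparametric maximum likelihood estimator and the naive estimator have the same normal limit at regular points. Their proof combines a consistency theorem from empirical process theory with a case by case analysis of score equations. We replace each part by a direct comparison of likelihoods. A comparison with the true parameter gives consistency. A comparison with the estimator itself, after the sample proportions have been inserted at one point, shows that it eventually equals these proportions there. The only limit theorems needed are the strong law of large numbers, the central limit theorem and Slutsky's lemma. The proof covers infinite supports, boundary parameter values and grouped observation times.
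\end{abstract}

\noindent\emph{Some key words:} Asymptotic normality; Competing risk; Current status data; Kullback--Leibler divergence; Nonparametric maximum likelihood estimator; Strong consistency.

\section{Introduction}

In a cross-sectional study each subject is seen once, and one learns only whether an event has already happened and, if so, from which of $K$ causes. Surveys of natural and operative menopause are of this kind, as are prevalence studies of HIV subtypes. Hudgens et al.\ (2001) and Jewell et al.\ (2003) studied maximum likelihood estimation of the cumulative incidence functions from such data, and the latter paper also proposed a naive estimator that treats the causes one at a time. Groeneboom et al.\ (2008a,b) obtained cube root asymptotics for both estimators under smoothness assumptions.

Discrete observation times lead to a different theory. For $K=1$, Yu et al.\ (1998) proved strong consistency at all support points, and asymptotic normality at points that they called regular. Maathuis \& Hudgens (2011, Theorem~3) established the normal limit for any $K$ and for both estimators, allowing an infinite support and parameters on the boundary. They also carried the result over to grouped observation times.

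Their proof shows that, at a regular point, the estimators equal the sample proportions with probability tending to one. It has two main parts. The first is Hellinger consistency, quoted from Maathuis (2006). The published proof of that result (Groeneboom et al., 2008a, Theorem~3.1) uses an inequality for convex models and the Glivenko--Cantelli preservation theorems of van der Vaart \& Wellner (2000). The second part characterizes the sample proportions by score equations and perturbs the estimator in the direction of a nonzero score. The equations and the admissible directions depend on which constraints are active. Five cases are therefore distinguished: an interior point, the first support point, the last support point with total incidence below one or equal to one, and a one-point support.

We keep the reduction to the sample proportions and the closing use of the central limit theorem, and replace both main parts. For consistency, we note that the maximized log likelihood lies between its values at the truth and at the sample proportions, and that these two values have the same limit. This needs no uniform law of large numbers and no compactness argument, and it makes no use of the form of the constraints. For exact equality, we insert the whole vector of sample proportions into the estimator at the point of interest. One probability vector is exchanged for another, so no derivatives are needed and the five cases become one.

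The ingredients are classical. Proving consistency by comparison with the true parameter goes back to Wald (1949); for interval censored data without competing risks, see Yu et al.\ (1998) and Schick \& Yu (2000). The convergence of the unconstrained log likelihood is a conditional version of the consistency of the plug-in entropy estimator on a countable alphabet (Antos \& Kontoyiannis, 2001). Another route to exact equality was taken by Tang et al.\ (2012, Proposition~3.4), who showed for $K=1$, a sparse finite grid and a strictly increasing distribution function that the entire sequence of sample proportions is monotone with probability tending to one. That route is not available here, since the support may be infinite and the cumulative incidence functions may be flat away from the point of interest.

\section{Models}

\subsection{Exact observation times with discrete support}\label{sec:discrete}

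Let $X$ be an event time and $Y\in\{1,\dots,K\}$ its cause, and write $F_{0k}(t)=\pr(X\le t,Y=k)$ and $F_0=(F_{01},\dots,F_{0K})$. The observation time $C$ is independent of $(X,Y)$. Its distribution $G$ is concentrated on the finite or countably infinite set $\cS=\{t\in\mathbb R:G(\{t\})>0\}$. We observe $C$ and the vector $\Delta$ with entries $\Delta_k=1(X\le C,Y=k)$ for $k\le K$ and $\Delta_{K+1}=1(X>C)$.

Let $\cF_K$ consist of the $K$-tuples $F=(F_1,\dots,F_K)$ of nonnegative nondecreasing functions on $\cS$ whose sum is at most one. For any $K$-tuple $F$, monotone or not, put $F_{K+1}=1-\sum_{k=1}^K F_k$. Then
\begin{equation}\label{eq:model}
F_0\in\cF_K,\qquad \pr(\Delta_k=1\mid C=t)=F_{0k}(t)\quad (t\in\cS;\ k=1,\dots,K+1).
\end{equation}
The proofs use only \eqref{eq:model} and the fact that exactly one entry of the indicator vector $\Delta$ equals one. The variables $X$ and $Y$ play no further role in them.

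Given independent copies $(C_i,\Delta^i)$, $i=1,\dots,n$, of $(C,\Delta)$, define
\[
N_k(t)=\frac1n\sum_{i=1}^n\Delta^i_k1(C_i=t),\qquad N(t)=\sum_{k=1}^{K+1}N_k(t).
\]
A maximum likelihood estimator $\hat F_n$ maximizes
\[
l_n(F)=\sum_{t\in\cS}\sum_{k=1}^{K+1}N_k(t)\log F_k(t)
\]
over $\cF_K$, where $0\log0=0$. Only the finitely many observed times enter $l_n$, so one obtains the same maximum by using cumulative incidence functions on the whole line. The maximum is finite, since the constant functions $F_k=1/(K+1)$ are admissible. The maximizer need not be unique, and all results below hold for any measurable choice.

The $k$th component $\tilde F_{nk}$ of the naive estimator $\tilde F_n$ is the maximum likelihood estimator for $K=1$, computed from the status vectors $(\Delta^i_k,1-\Delta^i_k)$. The vector $\breve F_n(t)$ of sample proportions has entries
\[
\breve F_{nk}(t)=N_k(t)/N(t)\qquad(k=1,\dots,K),
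\]
with $0/0=0$. These functions need not be monotone.

\subsection{Grouped observation times}\label{sec:grouped}

Now let $G$ be arbitrary, and let $\mathcal I$ be a countable family of disjoint intervals whose probabilities $G(I)$ are positive and sum to one. Each $I\in\mathcal I$ is represented by a point $m(I)\in I$. The status $\Delta$ still refers to time $C$, but the recorded time is $D=m(I)$ when $C\in I$. Thus
\[
\pr\{\Delta_k=1\mid D=m(I)\}=H_{0k}(I),\qquad H_{0k}(I)=\frac1{G(I)}\int_I F_{0k}\,dG .
\]
If $I$ lies to the left of $I'$, then $H_{0k}(I)\le H_{0k}(I')$ for $k\le K$. After identifying $I$ with $m(I)$, we see that $(D,\Delta)$ satisfies \eqref{eq:model}, with support $\{m(I):I\in\mathcal I\}$, point masses $G(I)$ and parameter $H_0$. In this model we write $\hat H_n(I)$, $\tilde H_n(I)$ and $M(I)$ for $\hat F_n$, $\tilde F_n$ and $N$ evaluated at $m(I)$.

\section{Local asymptotics of the estimators}

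\subsection{Strong consistency in the discrete and grouped models}

For $F\in\cF_K$, the log likelihood lost at time $t$ by using $F$ in place of the sample proportions is
\[
d_n(F,t)=\sum_{k\le K+1:\,N_k(t)>0}N_k(t)\log\frac{\breve F_{nk}(t)}{F_k(t)},
\]
which may equal $+\infty$. Summing over $t$ gives
\begin{equation}\label{eq:sum}
l_n(\breve F_n)-l_n(F)=\sum_{t\in\cS}d_n(F,t),
\end{equation}
so $\hat F_n$ minimizes the total loss. Each term is $N(t)$ times a Kullback--Leibler divergence and obeys the following standard bound. All proofs are in Appendix~1.

\begin{lemma}\label{lem:loss}
For every $F\in\cF_K$ and $t\in\cS$,
\[
d_n(F,t)\ge N(t)\sum_{k=1}^{K+1}\bigl\{\breve F_{nk}(t)^{1/2}-F_k(t)^{1/2}\bigr\}^2 .
\]
\end{lemma}

Our first comparison is with $F_0$. Its total loss tends to zero, and hence so does the loss of $\hat F_n$ at each point. This gives the following result of Maathuis (2006), which by \S\ref{sec:grouped} applies to the grouped model as well.

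\begin{theorem}\label{thm:cons}
With probability one, $\hat F_n(t)\to F_0(t)$ and $\tilde F_n(t)\to F_0(t)$ for every $t\in\cS$.
\end{theorem}

\begin{remark}
Discreteness is what makes the short proof possible. For continuous $G$ there are no ties and the sample proportions fit the data perfectly, so the total loss of $F_0$ does not in general tend to zero. We do not reprove Hellinger consistency for arbitrary $G$.
\end{remark}

\subsection{Limiting distributions in the discrete model}

A point $s\in\cS$ is \emph{regular} if the following hold for every $k\le K$ with $F_{0k}(s)>0$:
\begin{enumerate}
\item[(i)] if $\cS$ has points below $s$, then there is a largest such point $s_-$, and $F_{0k}(s_-)<F_{0k}(s)$;
\item[(ii)] if $\cS$ has points above $s$, then there is a smallest such point $s_+$, and $F_{0k}(s)<F_{0k}(s_+)$.
\end{enumerate}
In particular, $s$ is regular if $F_{0k}(s)=0$ for all $k\le K$. The definition is equivalent to that of Maathuis \& Hudgens (2011). They introduce $s_-$ and $s_+$ as a supremum and an infimum that are required to lie in $\cS$, and the strict inequalities force these points to differ from $s$.

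Our second comparison is with a copy of $\hat F_n$ whose value at $s$ has been changed to $\breve F_n(s)$. At a regular point this change can eventually be made within $\cF_K$ and at no cost elsewhere. The loss of $\hat F_n$ at $s$ must then already be zero.

\begin{lemma}\label{lem:exact}
Let $s$ be regular. With probability one, $\hat F_n(s)=\tilde F_n(s)=\breve F_n(s)$ for all sufficiently large $n$.
\end{lemma}

This is an almost sure form of Lemma~2 of Maathuis \& Hudgens (2011), and it leads to their main theorem. For $s\in\cS$, define the $K\times K$ matrices $V(s)$ and, when $N(s)>0$, $\hat V_n(s)$ by
\[
\{V(s)\}_{k,\ell}=\frac{F_{0k}(s)\{1(k=\ell)-F_{0\ell}(s)\}}{G(\{s\})},\qquad
\{\hat V_n(s)\}_{k,\ell}=\frac{\hat F_{nk}(s)\{1(k=\ell)-\hat F_{n\ell}(s)\}}{N(s)}.
\]

\begin{theorem}[Maathuis \& Hudgens, 2011, Theorem 3]\label{thm:main}
Let $s_1,\dots,s_p$ be distinct regular points, where $p\ge1$. Then
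\[
n^{1/2}\bigl\{\hat F_n(s_1)-F_0(s_1),\dots,\hat F_n(s_p)-F_0(s_p)\bigr\}
\]
converges in distribution to a centred normal vector in $\mathbb R^{Kp}$ whose covariance matrix is $\operatorname{diag}\{V(s_1),\dots,V(s_p)\}$. Moreover, $\hat V_n(s)\to V(s)$ almost surely for every $s\in\cS$, regular or not. Both assertions remain true with $\tilde F_n$ in place of $\hat F_n$.
\end{theorem}

\begin{remark}
The matrix $V(s)$ is singular if $F_{0k}(s)=0$ for some $k\le K+1$. The multivariate central limit theorem allows singular covariance matrices, so these cases need no separate treatment.
\end{remark}

\subsection{Limiting distributions in the grouped model}

Call $I\in\mathcal I$ regular if $m(I)$ is a regular point for $H_0$. Let $U(I)$ be the matrix with entries $H_{0k}(I)\{1(k=\ell)-H_{0\ell}(I)\}/G(I)$, and obtain $\hat U_n(I)$ from it by substituting $\hat H_n$ for $H_0$ and $M$ for $G$. Applied to $(D,\Delta)$, Theorem~\ref{thm:main} reads as follows.

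\begin{theorem}[Maathuis \& Hudgens, 2011, Theorem 4]
Let $I_1,\dots,I_p$ be distinct regular intervals. Then
\[
n^{1/2}\bigl\{\hat H_n(I_1)-H_0(I_1),\dots,\hat H_n(I_p)-H_0(I_p)\bigr\}
\]
converges in distribution to a centred normal vector whose covariance matrix is $\operatorname{diag}\{U(I_1),\dots,U(I_p)\}$. Moreover, $\hat U_n(I)\to U(I)$ almost surely for every $I\in\mathcal I$. Both assertions remain true with $\tilde H_n$ in place of $\hat H_n$.
\end{theorem}

\appendix
\section*{Appendix 1}
\subsection*{Proofs}

It is enough to prove Theorem~\ref{thm:cons} and Lemma~\ref{lem:exact} for $\hat F_n$. Indeed, the reduced data that define $\tilde F_{nk}$ satisfy \eqref{eq:model} with $K=1$ and parameter $F_{0k}$, their sample proportion is $\breve F_{nk}$, and a point that is regular for $F_0$ is regular for $F_{0k}$.

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Both sides vanish if $N(t)=0$. Otherwise write $a_k=\breve F_{nk}(t)$ and $b_k=F_k(t)$ for $k\le K+1$. Both vectors sum to one, so the inequality $-\log x\ge 1-x$ gives
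\[
\frac{d_n(F,t)}{N(t)}=-2\sum_{k:\,a_k>0}a_k\log\{(b_k/a_k)^{1/2}\}
\ge 2-2\sum_{k=1}^{K+1}(a_kb_k)^{1/2}=\sum_{k=1}^{K+1}\bigl(a_k^{1/2}-b_k^{1/2}\bigr)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
The quantity $l_n(F_0)$ is an average of independent and identically distributed nonpositive variables with mean
\[
L=\sum_{t\in\cS}G(\{t\})\sum_{k=1}^{K+1}F_{0k}(t)\log F_{0k}(t).
\]
This mean is finite because $x\log x$ is bounded on $[0,1]$. Since $\cS$ is countable, the strong law of large numbers gives an event of probability one on which
\begin{equation}\label{eq:slln}
l_n(F_0)\to L,\qquad N(t)\to G(\{t\})>0,\qquad \breve F_n(t)\to F_0(t)\qquad(t\in\cS).
\end{equation}
On this event, each term of the series
\[
l_n(\breve F_n)=\sum_{t\in\cS}N(t)\sum_{k=1}^{K+1}\breve F_{nk}(t)\log\breve F_{nk}(t)
\]
converges to the corresponding term of $L$. The terms are nonpositive, so discarding all but finitely many of them gives an upper bound. Hence $\limsup_n l_n(\breve F_n)$ is at most every finite partial sum of $L$, and is therefore at most $L$.

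The terms in \eqref{eq:sum} are nonnegative by Lemma~\ref{lem:loss}, and $l_n(\hat F_n)\ge l_n(F_0)$. Thus, for every $t\in\cS$,
\[
0\le d_n(\hat F_n,t)\le l_n(\breve F_n)-l_n(\hat F_n)\le l_n(\breve F_n)-l_n(F_0).
\]
The upper limit of the right-hand side is at most $L-L=0$, so $d_n(\hat F_n,t)\to0$. Lemma~\ref{lem:loss} and \eqref{eq:slln} now give $\hat F_n(t)\to F_0(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Let $Z=\{k\le K:F_{0k}(s)=0\}$. By \eqref{eq:model}, with probability one $N_k(t)=0$ for all $k\in Z$, all $t\le s$ and all $n$. We work on this event, intersected with the event in \eqref{eq:slln}. For $k\le K$ and $t\in\cS$, define
\[
F^*_k(t)=
\begin{cases}
\breve F_{nk}(s), & t=s,\\
0, & t<s\text{ and }k\in Z,\\
\hat F_{nk}(t), & \text{otherwise}.
\end{cases}
\]
These functions are nonnegative and their sum is at most one. For $k\in Z$, the function $F^*_k$ is zero up to and including $s$ and equals $\hat F_{nk}$ afterwards, so it is nondecreasing. For $k\notin Z$, regularity, Theorem~\ref{thm:cons} and \eqref{eq:slln} give
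\[
\hat F_{nk}(s_-)<\breve F_{nk}(s)<\hat F_{nk}(s_+)
\]
for all large $n$, where an inequality is omitted if $\cS$ has no points on that side of $s$. Hence $F^*\in\cF_K$ for all large $n$.

At a point $t\ne s$ we have changed only components $k\le K$ with $N_k(t)=0$. We have lowered them, which can only raise component $K+1$. Therefore $d_n(F^*,t)\le d_n(\hat F_n,t)<\infty$ for $t\ne s$, while $d_n(F^*,s)=0$. By \eqref{eq:sum} and the maximality of $\hat F_n$,
\[
d_n(\hat F_n,s)\le l_n(F^*)-l_n(\hat F_n)\le0
\]
for all large $n$. Since eventually $N(s)>0$, Lemma~\ref{lem:loss} yields $\hat F_n(s)=\breve F_n(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $W^i_k(s)=\{\Delta^i_k-F_{0k}(s)\}1(C_i=s)$. By Lemma~\ref{lem:exact} and \eqref{eq:slln}, with probability one, for all large $n$,
\[
n^{1/2}\{\hat F_{nk}(s_j)-F_{0k}(s_j)\}=\frac{1}{N(s_j)}\,n^{-1/2}\sum_{i=1}^nW^i_k(s_j)\qquad(k\le K;\ j\le p),
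\]
and the same identity holds for $\tilde F_{nk}$. The variables $W^i_k(s)$ are bounded. By \eqref{eq:model} they have mean zero, and
\[
E\{W^i_k(s)W^i_\ell(t)\}=1(s=t)\,G(\{s\})^2\{V(s)\}_{k,\ell}.
\]
Since $N(s_j)\to G(\{s_j\})$, the multivariate central limit theorem and Slutsky's lemma give the stated limit. The convergence of the variance estimators at every $s\in\cS$ follows from Theorem~\ref{thm:cons} and \eqref{eq:slln}.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Antos, A. \& Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. \emph{Random Struct. Algor.} \textbf{19}, 163--193.

Groeneboom, P., Maathuis, M. H. \& Wellner, J. A. (2008a). Current status data with competing risks: consistency and rates of convergence of the MLE. \emph{Ann. Statist.} \textbf{36}, 1031--1063.

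Groeneboom, P., Maathuis, M. H. \& Wellner, J. A. (2008b). Current status data with competing risks: limiting distribution of the MLE. \emph{Ann. Statist.} \textbf{36}, 1064--1089.

Hudgens, M. G., Satten, G. A. \& Longini, I. M. (2001). Nonparametric maximum likelihood estimation for competing risks survival data subject to interval censoring and truncation. \emph{Biometrics} \textbf{57}, 74--80.

Jewell, N. P., van der Laan, M. J. \& Henneman, T. (2003). Nonparametric estimation from current status data with competing risks. \emph{Biometrika} \textbf{90}, 183--197.

Maathuis, M. H. (2006). \emph{Nonparametric Estimation for Current Status Data with Competing Risks}. Ph.D. thesis, University of Washington.

Maathuis, M. H. \& Hudgens, M. G. (2011). Nonparametric inference for competing risks current status data with continuous, discrete or grouped observation times. \emph{Biometrika} \textbf{98}, 325--340. arXiv:0909.4856.

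Schick, A. \& Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. \emph{Scand. J. Statist.} \textbf{27}, 45--55.

Tang, R., Banerjee, M. \& Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. \emph{Ann. Statist.} \textbf{40}, 45--72.

van der Vaart, A. W. \& Wellner, J. A. (2000). Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes. In \emph{High Dimensional Probability II}, Ed. E. Gin\'e, D. M. Mason and J. A. Wellner, pp.~115--133. Boston: Birkh\"auser.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} \textbf{20}, 595--601.

Yu, Q., Schick, A., Li, L. \& Wong, G. Y. C. (1998). Asymptotic properties of the GMLE in the case 1 interval-censorship model with discrete inspection times. \emph{Can. J. Statist.} \textbf{26}, 619--627.

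\endgroup

\end{document}
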